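# Relaxation Times of a Neural Network Model with Slowly Learning Synapses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the relaxation of a partially annealed neural network. Noisy Hebbian synapses evolve while $N$ neurons stay in equilibrium, and a bias stores a fixed number $p$ of patterns. For all positive temperatures and learning coefficients we prove an Arrhenius law: the $k$th relaxation time is $\exp(N\Delta_k+o(N))$, where $\Delta_k$ is a limit of barriers in finite-dimensional replica landscapes. Replica symmetry is not assumed. If there is no bias and the replica number $n$ is at most one, the relaxation time is bounded uniformly in $N$, at every temperature. If $n>1$, every peak of the landscape attains its maximum at a solution of the replica symmetric equations. For $n>1$, $p\ge2$ and weak synaptic noise, below the retrieval temperature, we obtain $\Delta_1=\Phi(n)-2\Phi(n/2)$, where $\Phi(s)$ is the replica symmetric functional of a Hopfield attractor with $s$ replicas. For three patterns we also find the barrier in the limit where both temperatures vanish.

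## 1. Introduction

This paper concerns the time that a network of fast neurons and slow synapses needs to reach its stationary state. In the model of Coolen, Penney and Sherrington [1, 2], the synapses obey a Langevin equation driven by the equilibrium correlations of the neurons. Their stationary law is a Gaussian measure weighted by a real power $Z^n$ of the partition function. This situation is called partial annealing [3].

Uezu, Abe, Miyoshi and Okada [4] studied the model with a learning coefficient and a Hopfield bias. They found the replica symmetric (RS) saddle points, tested their local stability and compared them with simulations. Such a calculation leaves two questions. Which saddle points are long-lived states of the Langevin equation, and how long do they live?

Earlier rigorous work has mainly treated the statics, for example the formulas for $\mathbb E Z^n$ in spin glasses [5, 6, 7]. Convergence to a two-temperature state was proved in [8] assuming logarithmic Sobolev inequalities. Dynamical mean-field theories of plastic networks [9, 10] describe times that stay finite as $N\to\infty$. For spin dynamics with quenched interactions, Ben Arous and Jagannath [11] bounded relaxation times from below by barriers of replicated systems. We know of no earlier determination of the relaxation exponents of partial annealing.

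We determine these exponents for a fixed number of patterns, with matching upper and lower bounds. The idea is to introduce $\ell\ge n$ real replicas, each with weight $n/\ell$, and to split $Z^n$ according to their order parameters. Each piece relaxes in bounded time, however complicated its Gibbs measure is. Replacing one replica by an arbitrary configuration costs only $e^{O(N/\ell)}$. The slow dynamics therefore reduces to a walk on the order parameters, and the reduction becomes exact on the exponential scale as $\ell\to\infty$.

One ingredient is that pinning a configuration of a transitive Gaussian model leaves a log-concave law. This device has been used for static problems by Aronow and Lopatto [12] and by Boursier and Mourrat [13]. Gluing overlapping pieces follows Madras and Randall [14]. The relation between spectral gaps and barriers is classical in fixed dimension [15].

Section 2 gives the model and the main theorem. Section 3 treats fast relaxation, and section 4 proves the main theorem. Section 5 identifies the metastable states for $n>1$. Section 6 computes the lifetime of the Hopfield attractors in two regimes, and section 7 is a summary. Two static calculations are placed in the appendices.

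## 2. Formulation

### 2.1 Model

There are $N$ neurons $\sigma_i=\pm1$ and a fixed number $p\ge0$ of patterns, with $\xi_i=(\xi_i^1,\dots,\xi_i^p)\in\{\pm1\}^p$. We assume that each value of $\xi_i$ occurs with a frequency tending to $2^{-p}$, as is almost surely true for uniformly random patterns. The average over a uniform $\xi$ is written $[\cdots]$. For $i<j$ the synapses obey

$$\tau\frac{dJ_{ij}}{dt}=\frac{\varepsilon}{N}\langle\sigma_i\sigma_j\rangle+\frac{\mu J}{N}\,\xi_i\cdot\xi_j-\mu J_{ij}+\sqrt{\frac\tau N}\,\eta_{ij}(t).\tag{1}$$

Here $\langle\cdots\rangle$ is the exact Gibbs average for the energy $-\sum_{i<j}J_{ij}\sigma_i\sigma_j$ at temperature $T=1/\beta$. The $\eta_{ij}$ are independent white noises of intensity $2\tilde T$. This is the equation of [4], with $J=K/(\mu\sqrt p)$, and $p=0$ is the model without bias. All the constants $\varepsilon,\mu,J,T,\tilde T$ are positive. We put

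$$n=\frac{\varepsilon T}{\tilde T},\qquad \kappa=\frac{\beta^2\tilde T}{\mu},\qquad y=n\sqrt\kappa=\frac{\varepsilon}{\sqrt{\mu\tilde T}}.$$

Write $J_{ij}=J\xi_i\cdot\xi_j/N+\sqrt{\tilde T/(\mu N)}\,g_{ij}$ and measure time in units of $\tau/\mu$. Define

$$m(\sigma)=\frac1N\sum_i\xi_i\sigma_i,\qquad R(\sigma,\sigma')=\frac1N\sum_i\sigma_i\sigma_i',\qquad v(\sigma)=\sqrt{\frac\kappa N}\,(\sigma_i\sigma_j)_{i<j},$$

$$X(\sigma)=g\cdot v(\sigma)+\tfrac12N\beta J|m(\sigma)|^2,\qquad Z(g)=\sum_\sigma e^{X(\sigma)}.$$

Note that $v(\sigma)\cdot v(\sigma')=\kappa(NR^2-1)/2$. Equation (1) becomes

$$dg=(-g+n\nabla\ln Z)\,dt+\sqrt2\,d\mathsf B_t,$$

where $\mathsf B$ is a standard Brownian motion. This diffusion is reversible for the probability measure $P\propto Z^nDg$, where $Dg$ is the standard Gaussian measure. Its Dirichlet form is $P(|\nabla f|^2)$.

The spectrum is discrete, because $\ln Z$ has bounded first and second derivatives. We denote the eigenvalues by $0=\lambda_0<\lambda_1\le\lambda_2\le\cdots$. The relaxation times are $1/\lambda_k$.

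### 2.2 Replica landscape

Fix an integer $\ell\ge n$ and put $\theta=n/\ell\le1$. The *type* of $(\sigma^1,\dots,\sigma^\ell)$ is the empirical distribution of $(\xi_i,\sigma_i^1,\dots,\sigma_i^\ell)$. It determines the order parameters $m^a=m(\sigma^a)$ and $R_{ab}=R(\sigma^a,\sigma^b)$.

The set $\Omega_N$ of types has $N^{O(1)}$ elements. Its limit $\Omega$ is the set of laws on $\{\pm1\}^{p+\ell}$ under which $\xi$ is uniform. For $x\in\Omega_N$ let

$$Z_x(g)=\sum_{\text{type }x}e^{\sum_aX(\sigma^a)},\qquad W(x)=\int Z_x^\theta\,Dg,\qquad P_x=\frac{Z_x^\theta\,Dg}{W(x)}.$$

The *landscape* is the static free energy

$$G_\ell(x)=\lim_{N\to\infty}\frac1N\ln W(x_N),\qquad x_N\to x\in\Omega .\tag{2}$$

If $n$ is an integer and $\ell=n$, this is the usual replica functional, with no symmetry imposed:

$$G_n(x)=\Sigma(x)+\frac{\beta J}2\sum_a|m^a|^2+\frac\kappa4\sum_{a,b}R_{ab}^2.\tag{3}$$

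Here $\Sigma(x)$ is the entropy of the $n$ spins given $\xi$.

Two types are *adjacent* if, for some $a$, they agree after the $a$th replica is deleted. A *chain* is a finite sequence of types, each adjacent to the next. Define the saddle height, the barrier and the $k$th depth by

$$S(x,x')=\sup_{\text{chains from }x\text{ to }x'}\ \min_{z\in\text{chain}}G_\ell(z),$$

$$B(x,x')=\min\{G_\ell(x),G_\ell(x')\}-S(x,x'),\qquad D_{k,\ell}=\sup_{x_0,\dots,x_k}\ \min_{i\ne j}B(x_i,x_j).$$

A *peak of level $h$* is a component of $\{G_\ell>h\}$ under connection by chains. We make the same definitions on $\Omega_N$, using $N^{-1}\ln W$. Two elementary facts hold in both settings.

**(F1)** Types at total variation distance $\delta$ are joined by a chain that stays within distance $\delta$ of them. To see this, couple the two types and replace the replicas one at a time. In particular, chains follow any continuous curve in $\Omega$ arbitrarily closely.

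**(F2)** If $B(x_i,x_j)\ge d>0$ for all $i\ne j$, then the peaks of level $G_\ell(x_i)-d$ that contain the respective $x_i$ are disjoint. A common point would give a chain with a smaller barrier.

**Lemma 1.** *The limit (2) exists and is continuous on $\Omega$. The saddle heights and depths on $\Omega_N$ converge to those on $\Omega$.*

The proof is in appendix A.

### 2.3 Arrhenius law

**Theorem 1.** *For every fixed $p\ge0$, all positive parameters and every $k\ge1$, the limit*

$$\Delta_k=-\lim_{N\to\infty}\frac1N\ln\lambda_k$$

*exists. For every integer $\ell\ge n$,*

$$D_{k,\ell}\le\Delta_k\le D_{k,\ell}+\frac{y^2+2y}{\ell}.$$

*In particular, $\Delta_k=\lim_{\ell\to\infty}D_{k,\ell}$.*

## 3. Fast relaxation

We use the following known inequalities.

**(I1)** If a probability measure is proportional to $e^{-V}Dg$ with $V$ convex, then $\operatorname{Ent}f^2\le2\mathbb E|\nabla f|^2$ and $\operatorname{Var}f\le\mathbb E|\nabla f|^2$ [16].

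**(I2)** If instead $V$ is $L$-Lipschitz, the measure is the image of $Dg$ under an $e^{L^2/2+2L}$-Lipschitz map [17, Theorem 1.4]. Hence $\operatorname{Var}f\le e^{L^2+4L}\,\mathbb E|\nabla f|^2$.

**(I3)** For the uniform measure on the cube, with coordinate flips $s_i$, we have $\operatorname{Ent}f^2\le\frac12\sum_i\mathbb E(f-f\circ s_i)^2$ and $\operatorname{Var}f\le\frac14\sum_i\mathbb E(f-f\circ s_i)^2$ [18]. On the permutations of $r$ objects, with transpositions $s_{ij}$, we have $\operatorname{Var}f\le\frac1{2r}\sum_{i<j}\mathbb E(f-f\circ s_{ij})^2$ [19].

Two groups act orthogonally on $g$. The *permutation group* consists of the permutations of the sites that preserve every pattern. It preserves $P$ and each $P_x$. The *gauge group* is generated by the maps $s_i$ that reverse all the synapses at site $i$. It preserves $P$ when $p=0$. Put

$$\Gamma=e^{2y^2+6y},\qquad C_y=1+4\Gamma .$$

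These constants depend neither on $N$ nor on $T$.

**Theorem 2.** *(a) For all $n>0$ and $p\ge0$, a function whose average over the permutation group vanishes decays in $L^2(P)$ at rate at least $1/C_y$. For $p=0$ the same holds for the gauge group.*

*(b) If $p=0$ and $n\le1$, then for every $N$*

$$\operatorname{Ent}_Pf^2\le2C_y\,P(|\nabla f|^2),\qquad \lambda_1\ge1/C_y .$$

*This remains true on any graph, with $v(\sigma)=(b_{ij}\sigma_i\sigma_j)_{i<j}$ and $\max_i\sum_jb_{ij}^2\le\kappa$.*

We prove it together with the estimate needed for Theorem 1.

**Lemma 2.** *For every type $x$, $\operatorname{Var}_{P_x}f\le C_y\,P_x(|\nabla f|^2)$.*

*Proof of Theorem 2 and Lemma 2.* Let $Q$ be $P$ or $P_x$, and let $\Pi$ be the average over one of the two groups, which we assume preserves $Q$.

*Motion along orbits.* Let $s$ be a transposition or a gauge flip. Let $I$ be the set of synapses touching the one or two sites involved. The gradient of $\ln(dQ/Dg)$ in the coordinates $I$ has length at most $\sqrt2\,y$. By (I2), the law of $g_I$ given the other coordinates has Poincaré constant at most $\Gamma$.

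The map $s$ preserves $Q$ and fixes the other coordinates. Therefore

$$Q\big((f-f\circ s)^2\big)\le4\,Q\big(\operatorname{Var}(f\mid g_{I^c})\big)\le4\Gamma\,Q(|\nabla_If|^2).$$

Apply (I3) on each orbit. For the permutation group, tensorize over the classes of sites with equal $\xi_i$. Since each synapse touches two sites, we obtain

$$Q\big((f-\Pi f)^2\big)\le4\Gamma\,Q(|\nabla f|^2).\tag{4}$$

For the gauge group we also obtain

$$\operatorname{Ent}_Qf^2-\operatorname{Ent}_Q\Pi(f^2)\le4\Gamma\,Q(|\nabla f|^2).\tag{5}$$

Part (a) follows from (4), because $\Pi$ commutes with the semigroup.

*Invariant functions.* Write $Z_x^\theta=Z_x\,Z_x^{\theta-1}$ and expand the first factor. This expresses $P_x$ as a mixture of measures proportional to

$$\exp\Big\{\sum_aX(\sigma^a)-(1-\theta)\ln Z_x(g)\Big\}Dg ,$$

one for each configuration of type $x$. Each satisfies (I1), since $X$ is affine in $g$, $\ln Z_x$ is convex and $\theta\le1$.

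The permutation group acts transitively on the configurations of type $x$. If $f$ is invariant, the pair $(f,|\nabla f|)$ therefore has the same law under every component. So (I1) holds under $P_x$ for invariant functions. Apply it to $\Pi f$, use $|\nabla\Pi f|^2\le\Pi|\nabla f|^2$, and add (4). This proves Lemma 2.

For $p=0$ and $n\le1$, use $Z^n=Z\,Z^{n-1}$ and the gauge group, which is transitive on single configurations. The same argument gives (I1) under $P$ for gauge invariant functions. Apply it to $\sqrt{\Pi(f^2)}$, whose squared gradient is at most $\Pi|\nabla f|^2$, and add (5). This proves (b). The graph entered only through the gradient bound at one site. ∎

By (b), the relative entropy decays at least as fast as $e^{-2t/C_y}$. An initial law of polynomial relative entropy thus equilibrates in time $O(\ln N)$.

For $p=0$ and any $n>0$, part (a) applies to $\langle\sigma_i\sigma_j\rangle$, which is odd under $s_i$. In the stationary state, configurations sampled at times $0$ and $t$ therefore satisfy

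$$\mathbb E R^2\le N^{-1}+e^{-t/C_y}.$$

Without a bias, no fixed learning coefficient can freeze an attractor.

## 4. Proof of the Arrhenius law

### 4.1 Adjacent types

Let $M(g)=\max_\sigma|g\cdot v(\sigma)|$. It is a maximum of $2^N$ centred Gaussian variables of variance at most $\kappa N/2$. Hence $\int M\,Dg\le N\sqrt{\kappa\ln2}$, and Gaussian concentration gives

$$\ln\int e^{nM}Dg\le nN\sqrt{\kappa\ln 2}+y^2N/4.$$

By (I1) with $V=0$, we have $\mathrm{KL}(P_x\,|\,Dg)\le y^2N/4$. The entropy inequality then yields

$$P_x(M)\le c_0N,\qquad c_0=\sqrt\kappa+n\kappa/2.\tag{6}$$

Suppose that $z$ and $z'$ agree after replica $a$ is deleted. Fix the other replicas with their common type. Let $w_z$ be the sum of $e^{N\beta J|m(\sigma^a)|^2/2}$ over the $\sigma^a$ that complete them to type $z$. By symmetry, $w_z$ does not depend on the replicas that were fixed. Summing over $\sigma^a$ first gives

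$$\Big|\ln\frac{Z_z}{Z_{z'}}-\ln\frac{w_z}{w_{z'}}\Big|\le2M.\tag{7}$$

Consequently

$$\mathrm{KL}(P_z|P_{z'})+\mathrm{KL}(P_{z'}|P_z)=\theta\,(P_z-P_{z'})\Big(\ln\frac{Z_z}{Z_{z'}}\Big)\le4\theta c_0N.$$

We apply the inequality $\int\min(dQ,dQ')\ge\frac12e^{-\mathrm{KL}(Q|Q')}$ [20] to the smaller divergence. It shows that $\min(dP_z,dP_{z'})$ has mass at least $\frac12e^{-N\delta_\ell}$, where $\delta_\ell=2\theta c_0=(y^2+2y)/\ell$. Integrate

$$(P_zf-P_{z'}f)^2\le2(f-P_zf)^2+2(f-P_{z'}f)^2$$

against this measure to get

$$(P_zf-P_{z'}f)^2\le4e^{N\delta_\ell}\big(\operatorname{Var}_{P_z}f+\operatorname{Var}_{P_{z'}}f\big).\tag{8}$$

### 4.2 Lower bound on the eigenvalues

Since $Z^\ell=\sum_xZ_x$ and $\theta\le1$,

$$\max_xZ_x^\theta\le Z^n\le\sum_xZ_x^\theta.\tag{9}$$

Put $\mathcal E(f)=\int|\nabla f|^2Z^nDg$. By Lemma 2 and (9),

$$W(z)\operatorname{Var}_{P_z}f\le C_y\,\mathcal E(f)\quad\text{for every }z.\tag{10}$$

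Let $d_N$ be the $k$th depth on $\Omega_N$. Go through the types in decreasing order of $W$, and select a type if its barrier to each previously selected type exceeds $d_N$. By the definition of $d_N$, at most $k$ types are selected.

Every $x$ is then joined to a selected type by a chain on which $W\ge e^{-Nd_N}W(x)$. After loops are erased, the chain has length $N^{O(1)}$.

Suppose that $P_{x'}f=0$ for each selected $x'$. Sum the differences of the means along the chain, and use (8), (10) and the Cauchy–Schwarz inequality. This gives

$$W(x)P_x(f^2)\le N^{O(1)}e^{N(d_N+\delta_\ell)}\mathcal E(f).$$

Summing over $x$ and using (9), we get a bound of the same form for $\int f^2Z^nDg$. It holds on a subspace of codimension at most $k$. The min-max principle gives

$$\lambda_k\ge N^{-O(1)}e^{-N(d_N+\delta_\ell)}.\tag{11}$$

### 4.3 Upper bound on the eigenvalues

Let $\pi_g(z)=Z_z/Z^\ell$ be the probability that $\ell$ independent Gibbs samples have type $z$.

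**Lemma 3.** *Let $\mathcal C\subset\Omega_N$ be a peak of level $h$, let $x\in\mathcal C$, and put $f(g)=\pi_g(\mathcal C)$. Then*

$$\int\big\{f(1-f)+|\nabla f|^2\big\}Z^nDg\le N^{O(1)}e^{Nh},\qquad P_x(1-f)\le N^{O(1)}\frac{e^{Nh}}{W(x)}.$$

*Proof.* Given $g$, draw two independent $\ell$-tuples of Gibbs samples. Replace the members of the first by those of the second, one at a time. The types of these hybrid tuples form a chain. If it starts in $\mathcal C$ and ends outside, it visits a type $z$ with $W(z)\le e^{Nh}$.

The type of each hybrid has law $\pi_g$. Hence

$$f(1-f)\le\ell\sum_{z:\,W(z)\le e^{Nh}}\pi_g(z).$$

Moreover,

$$Z^n\pi_g(z)\le Z^n\pi_g(z)^\theta=Z_z^\theta.\tag{12}$$

This bounds the integral of $f(1-f)$. The gradient of $f$ is the Gibbs covariance of $1_{\mathcal C}$ and $\sum_av(\sigma^a)$. Thus $|\nabla f|\le\ell\sqrt{2\kappa N}\,f(1-f)$, and the first assertion follows.

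For the second assertion, condition the first tuple to have type $x$. A given hybrid now has type $z$ with probability at most

$$\min\{1,\pi_g(z)/\pi_g(x)\}\le(Z_z/Z_x)^\theta.$$

The $P_x$-average of the right side is $W(z)/W(x)$. Sum over the hybrids and over the same types $z$ as before. ∎

Suppose $D_{k,\ell}>0$. By Lemma 1, $d_N$ is bounded away from zero for large $N$. Choose $x_0,\dots,x_k\in\Omega_N$ that attain $d_N$, and let $\mathcal C_i$ be the disjoint peaks given by (F2).

The functions $u_i=(2\pi_g(\mathcal C_i)-1)_+$ are positive on disjoint sets. For large $N$, Lemma 3 and (9) give

$$\mathcal E(u_i)\le N^{O(1)}e^{-Nd_N}W(x_i),\qquad \int u_i^2Z^nDg\ge W(x_i)P_{x_i}(u_i^2)\ge\tfrac12W(x_i).$$

Therefore $\lambda_k\le N^{O(1)}e^{-Nd_N}$.

If $D_{k,\ell}=0$, use instead $k+1$ fixed smooth functions of $g_{12}$ with disjoint compact supports. The marginal of $g_{12}$ is a Gaussian measure weighted by the exponential of a $y$-Lipschitz function, so $\lambda_k=O(1)$.

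Together with (11) and Lemma 1, these bounds place every limit point of $-N^{-1}\ln\lambda_k$ in $[D_{k,\ell},D_{k,\ell}+\delta_\ell]$. Since $\ell$ can be arbitrarily large, the limit exists. This proves Theorem 1. ∎

*Remark.* Some restriction on $n$ is necessary in Theorem 2(b). Take $p=0$, an integer $n\ge3$ and $4\ln2/n<\kappa<1$. The uniform type is a strict local maximum of (3).

It also lies strictly above every other type adjacent to it. Indeed, if the replaced spin has conditional mean $u$ given the others, the entropy loses at least $\mathbb Eu^2/2$, while the overlap term gains at most $\kappa\mathbb Eu^2/2$ by Bessel's inequality. By compactness, the uniform type is the highest point of some peak. The type with all replicas equal and unbiased is higher, so $\Delta_1\ge D_{1,n}>0$.

## 5. On the nature of the metastable states

For $q\ge0$ and $m\in\mathbb R^p$, put $\Xi=\sqrt{\kappa q}\,\zeta+\beta J\,m\cdot\xi$. A bar denotes the average over $\zeta$ with weight proportional to $\cosh^n\Xi\,D\zeta$. The saddle point equations of [4] are

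$$q=\big[\,\overline{\tanh^2\Xi}\,\big],\qquad m=\big[\,\xi\,\overline{\tanh\Xi}\,\big].\tag{13}$$

To $(q,m)$ we attach the type

$$x_{q,m}(\xi,\sigma^1,\dots,\sigma^\ell)=2^{-p}\,\overline{\prod_a\frac{1+\sigma^a\tanh\Xi}{2}}.$$

**Theorem 3.** *Let $n>1$ and $\ell\ge n$. On every peak, $G_\ell$ attains its maximum at a type $x_{q,m}$ for which (13) holds. If (13) has only $r$ solutions up to $m\to-m$, then $\Delta_r=0$.*

This covers peaks of exponentially small equilibrium weight, which a formula for $\int Z^nDg$ does not detect.

*Proof. Step 1: restriction to the peak.* Let $\mathcal C$ be a peak of level $h$. By continuity and (F1), $G_\ell$ attains its supremum $h^*$ over $\mathcal C$ at some $x^*\in\mathcal C$. Fix $h'\in(h,h^*)$ and take $x_N\to x^*$. Let $\mathcal C_N$ be the peak of level $h'$ that contains $x_N$. By Lemma 1, limits of points of $\mathcal C_N$ belong to $\mathcal C$.

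Put $f=\pi_g(\mathcal C_N)$. By Lemma 3 and (9),

$$\int f^2Z^nDg\ge e^{Nh^*-o(N)},\qquad \int\{f(1-f)+|\nabla f|^2\}Z^nDg\le e^{Nh'+o(N)}.\tag{14}$$

Add to $X$ the perturbation $N\sum_{\nu=0}^pu_\nu L_\nu$. Here $L_0=N^{-1}\sum_i\zeta_i\sigma_i$, $L_\nu=m_\nu(\sigma)$ for $\nu\ge1$, and $u\in[\delta,2\delta]^{p+1}$ with $\delta=N^{-1/4}$. Let $Z^{(u)}$ be the new partition function.

In this proof, $\mathbb E$ refers to the following experiment. Draw $(g,\zeta)$ with weight $f^2(Z^{(u)})^nDg\,D\zeta$, and then draw independent replicas from the perturbed Gibbs measure.

By the Hölder and Jensen inequalities, the perturbation changes the weight of each $(g,\sigma^1,\dots,\sigma^\ell)$ by a factor $e^{O(N\delta)}$, uniformly. By (12) and (14), with probability tending to one the type lies in $\mathcal C_N$ and satisfies $N^{-1}\ln W\ge h^*-o(1)$. So it suffices to show that, for suitable $u$ and along a subsequence, the type converges in probability to some $x_{q,m}$ satisfying (13).

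*Step 2: concentration of the order parameters.* We use identities of the Ghirlanda–Guerra kind [21]. Write $q_N=\mathbb ER_{12}\ge0$. Gaussian integration by parts gives $\mathbb EL_0=u_0\{1+(n-1)q_N\}$ and

$$\frac{\operatorname{Cov}(L_0(\sigma^1),R_{12})}{u_0}=\big(\mathbb ER_{12}^2-\mathbb ER_{12}R_{13}\big)+(n-1)\big(\mathbb ER_{12}R_{13}-q_N^2\big).\tag{15}$$

The function $\Psi(u)=\ln\int f^2(Z^{(u)})^nDg\,D\zeta$ satisfies

$$\partial_\nu\Psi=nN\,\mathbb EL_\nu=O(N),\qquad \partial_\nu^2\Psi\ge N^2\operatorname{Var}L_\nu.$$

Averaging over the cube, we find $u$ with $\sum_\nu\operatorname{Var}L_\nu=O(1/(N\delta))$. For this $u$, the left side of (15) is $O((N\delta^3)^{-1/2})$ and tends to zero.

Both differences on the right of (15) are nonnegative, because $\mathbb ER_{12}R_{13}$ is the second moment of $\mathbb E(R_{12}\mid g,\zeta,\sigma^1)$. Since $n>1$, both tend to zero. Along a subsequence, $R_{12}$ and $m(\sigma)$ therefore converge in probability to constants $q$ and $m$.

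*Step 3: cavity calculation.* Take two distinct sites $i,j$ with prescribed pattern values. Let $\omega$ consist of $\zeta_i$, $\zeta_j$ and the synapses touching $i$ or $j$. Let $\tilde f$ be the conditional mean of $f$ given the remaining disorder, under the weight $(Z^{(u)})^nDg\,D\zeta$.

By (I2) and (14), replacing $f$ by $\tilde f$ changes the law of the experiment by $o(1)$ in total variation. We make this replacement, so that the cutoff no longer depends on $\omega$.

Let $\rho$ denote the other $N-2$ spins, and let $\langle\cdots\rangle_0$ be their Gibbs average with all terms involving $i$ or $j$ deleted. The deleted terms equal $\sigma_iY_i+\sigma_jY_j+e$, where

$$Y_i(\rho)=\sum_{k\ne i,j}\Big(\sqrt{\frac\kappa N}\,g_{ik}+\frac{\beta J}N\xi_i\cdot\xi_k\Big)\rho_k,\qquad |e|\le C\delta\,(1+|\zeta_i|+|\zeta_j|+|g_{ij}|).$$

Put $a(\rho)=\sum_{\sigma_i,\sigma_j}\exp(\sigma_iY_i+\sigma_jY_j+e)$ and $A=\langle a\rangle_0$. Given the remaining disorder, $\omega$ has weight $A^nD\omega$. For each real order, the Gaussian moments of $a(\rho)$ and $A$ are bounded uniformly.

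The conditional law of $(\rho^1,\rho^2)$ has density

$$\frac{\int A^{n-2}a(\rho^1)a(\rho^2)\,D\omega}{\int A^n\,D\omega}$$

with respect to two samples from $\langle\cdots\rangle_0$. By the moment bounds, this density is bounded below by a positive constant. So $R_{12}\to q$ and $m(\rho)\to m$ also under $\langle\cdots\rangle_0$, in probability over the remaining disorder.

Expanding the square and doing the Gaussian integrals now shows that

$$\int\Big\{\big\langle e^{\sigma_iY_i+\sigma_jY_j}\big\rangle_0-e^{\kappa(1-q)}e^{\sigma_i\langle Y_i\rangle_0+\sigma_j\langle Y_j\rangle_0}\Big\}^2D\omega\to0$$

in probability. Under $D\omega$, the fields $\langle Y_i\rangle_0$ and $\langle Y_j\rangle_0$ converge in law to independent copies $\Xi_i,\Xi_j$ of $\Xi$, taken at $\xi_i$ and $\xi_j$.

The moment bounds let us pass to the limit. The weight $A^n$ becomes a constant times $\cosh^n\Xi_i\cosh^n\Xi_j$. Given the fields, the replica spins at the two sites become independent, with means $\tanh\Xi_i$ and $\tanh\Xi_j$.

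In the original experiment, sites with equal pattern values are exchangeable. The two-site limit thus gives the first two moments of the type, and shows that it converges in probability to $x_{q,m}$. Computing $R_{12}$ and $m^1$ from this type gives (13).

Finally, reversing one replica gives an adjacent type with the same $G_\ell$. A peak containing $x_{q,m}$ therefore contains $x_{q,-m}$. With only $r$ solutions up to sign, there cannot be $r+1$ disjoint peaks. By (F2), $D_{r,\ell}=0$ for every $\ell$, and Theorem 1 gives $\Delta_r=0$. ∎

## 6. Lifetime of the Hopfield attractors

### 6.1 Weak synaptic noise

Let $\beta J>1$, and let $m_*$ be the positive root of $m_*=\tanh\beta Jm_*$. Put

$$\varphi(m)=[\ln2\cosh(\beta J\,m\cdot\xi)]-\tfrac12\beta J|m|^2 .$$

Since $\ln\cosh\sqrt t$ is strictly concave in $t$, the global maxima of $\varphi$ are the points $\pm m_*e_\nu$ on the coordinate axes. The Hessian there is $-\beta J\{1-\beta J(1-m_*^2)\}$ times the identity, which is negative definite.

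For small $\kappa$, the implicit function theorem gives a unique solution of (13) near $(m_*^2,m_*e_1)$, also when $n$ is replaced by any fixed $s>0$. This is the Hopfield attractor. Evaluated at this solution, let

$$\Phi(s)=\Big[\ln\int(2\cosh\Xi)^sD\zeta\Big]+\frac\kappa4\big\{s(1-q)^2-s^2q^2\big\}-\frac{s\beta J}2|m|^2 .$$

This is $G_{RS}$ of [4] at replica number $s$, without its constant term.

**Theorem 4.** *Fix $p\ge2$, $n>1$ and $\beta J>1$. For all sufficiently small $\kappa>0$,*

$$\Delta_1=\dots=\Delta_{p-1}=\Phi(n)-2\Phi(n/2),\qquad\Delta_p=0.$$

Stationarity gives $\partial_\kappa\Phi(s)=\{s+s(s-1)q^2\}/4$. The exponent is therefore $\kappa n^2m_*^4/8+O(\kappa^2)$, and it is positive.

The proof uses two groups of replicas. For $m\in[-1,1]^p$ define

$$Z^{[m]}=\sum_\sigma\exp\Big\{g\cdot v(\sigma)+N\beta J\big(m\cdot m(\sigma)-\tfrac12|m|^2\big)\Big\}.$$

Each term is at most $e^{X(\sigma)}$, with equality when $m(\sigma)=m$.

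Take $s_1,s_2\ge0$ with $s_1+s_2=n$, and two vectors $m^{(1)},m^{(2)}$. For $c=1,2$ put $\Xi_c=\sqrt\kappa\,\zeta_c+\beta Jm^{(c)}\cdot\xi$, where $(\zeta_1,\zeta_2)$ is centred Gaussian with covariance $(q_{cd})$. The bar now uses the weight $\prod_c\cosh^{s_c}\Xi_c$.

Define the type $x^{(j)}$ in the same way as $x_{q,m}$, using $\Xi_1$ for the first $j$ replicas and $\Xi_2$ for the rest. Then $x^{(j)}$ and $x^{(j+1)}$ are adjacent.

**Lemma 4.** *If $\kappa$ is small enough, depending only on $n$, the equations $q_{cd}=[\,\overline{\tanh\Xi_c\tanh\Xi_d}\,]$ have a unique positive semidefinite solution. It is continuous in the parameters. The quantity $N^{-1}\ln\int\prod_c(Z^{[m^{(c)}]})^{s_c}Dg$ converges uniformly to*

$$\Lambda=\Big[\ln\mathbb E_\zeta\prod_c(2\cosh\Xi_c)^{s_c}\Big]+\sum_cs_c\Big\{\frac\kappa4(1-q_{cc})^2-\frac{\beta J}2|m^{(c)}|^2\Big\}-\frac\kappa4\sum_{c,d}s_cs_dq_{cd}^2 .$$

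*Moreover, $G_\ell(x^{(j)})\ge\Lambda-C|s_1-nj/\ell|$, with $C$ independent of $\ell$.*

The proof is in appendix B.

*Proof of Theorem 4. Step 1: maxima of $\Lambda$.* As $\kappa\to0$, $\Lambda$ tends uniformly to $\sum_cs_c\varphi(m^{(c)})$. The convergence is $C^2$ near $(m_*e_1,m_*e_2)$, because the Gaussian averages have bounded derivatives in $m^{(c)}$ and in the covariance $\kappa q$.

For $s_1=s_2=n/2$, there is therefore a unique local maximum near this point. The function $\Lambda$ is invariant under reversal of either vector, and under reversal of one coordinate in both vectors. By uniqueness, the maximizer has $m^{(1)}\parallel e_1$ and $m^{(2)}\parallel e_2$.

At such a point $q_{12}=0$ and the two groups decouple. Stationarity gives (13) with $n/2$ replicas for each group. Hence

$$\max\big\{\Lambda:\ s_1=s_2=n/2,\ |m^{(1)}_1|\ge m_*/2\ge|m^{(2)}_1|\big\}=2\Phi(n/2).\tag{16}$$

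In the same way, for $s_1=n$ the function $\Lambda$ is concave in $m^{(1)}$ near $m_*e_1$, and its global maximum is $\Phi(n)$.

Let $H_\nu$ be the type $x_{q,m}$ of the $\nu$th Hopfield attractor. Since $Z_x\le\prod_aZ^{[m^a]}$, Hölder's inequality gives $G_\ell\le\Phi(n)$. Lemma 4 with $j=\ell$ then gives $G_\ell(H_\nu)=\Phi(n)$.

*Step 2: the saddle height.* Let $\ell$ be even. Along a chain, the number of replicas with $|m_1^a|\ge m_*/2$ changes by at most one at each step. On the way from $H_1$ to $H_2$, it must equal $\ell/2$ at some type.

At that type, pair each such replica with one of the others. Hölder's inequality over the pairs and (16) give $G_\ell\le2\Phi(n/2)$.

Conversely, hold the two vectors at the maximizer in (16), and lower $s_1$ from $n$ to $0$. As a limit of logarithmic moment generating functions, $\Lambda$ is convex in $s_1$. It is also symmetric about $n/2$, so it is never less than $2\Phi(n/2)$.

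Follow the types $x^{(j)}$, choosing $j$ so that $|s_1-nj/\ell|\le n/\ell$. At either end, move the relevant vector linearly to its Hopfield value for $n$ replicas. By concavity, this does not lower $\Lambda$. Lemma 4 and (F1) give

$$2\Phi(n/2)-C/\ell\le S(H_1,H_2)\le2\Phi(n/2).\tag{17}$$

By symmetry, the same holds for every pair of attractors.

*Step 3: there are no other peaks.* By Theorem 3, any peak attains its maximum at some $x=x_{q,m}$. Take $x_N\to x$, and consider the types $x'$ obtained from $x_N$ by replacing the first replica. In the notation of (7),

$$w_{x_N}\le e^{N\varphi(m)+o(N)},\qquad \sum_{x'}w_{x'}=Z(0)\ge e^{N\max\varphi-o(N)}.$$

Choose $x'$ with the largest $w_{x'}$. Jensen's inequality under $P_{x_N}$, with (6) and (7), gives

$$\frac1N\ln\frac{W(x')}{W(x_N)}\ge\theta\{\max\varphi-\varphi(m)-2c_0\}-o(1).$$

No type adjacent to $x$ is higher than $x$. Therefore $\varphi(m)\ge\max\varphi-2c_0$.

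As $\kappa\to0$ we have $c_0\to0$, independently of $\ell$. So $(q,m)$ is close to some $(m_*^2,\pm m_*e_\nu)$, and by local uniqueness it is a Hopfield attractor. Every peak thus contains some $H_\nu$.

It follows from (F2) that $D_{p,\ell}=0$. It also follows that every type $x$ has $S(x,H_\nu)=G_\ell(x)$ for some $\nu$. With (17), we obtain

$$\Phi(n)-2\Phi(n/2)\le D_{p-1,\ell}\le D_{1,\ell}\le\Phi(n)-2\Phi(n/2)+C/\ell .$$

Let $\ell\to\infty$ and apply Theorem 1. ∎

### 6.2 Low temperatures

We now take $p=3$, as in [4], and allow any positive learning coefficient.

**Theorem 5.** *For $p=3$, all positive parameters and $k=1,2$,*

$$\Big|\,\tilde T\Delta_k-\min\Big\{\frac{\varepsilon^2}{8\mu},\frac{\varepsilon J}{6}\Big\}\Big|\le\varepsilon\Big(T+\sqrt{\tilde T/\mu}\Big).$$

*Proof.* Put $A_1=\varepsilon J/2$, $A_2=\varepsilon^2/(4\mu)$ and

$$U(x)=\frac{A_1}{\ell}\sum_a|m^a|^2+\frac{A_2}{\ell^2}\sum_{a,b}R_{ab}^2 .$$

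Keeping one term of $Z_x$ gives $\tilde TG_\ell\ge U$. For the reverse bound, estimate $Z_x$ by $2^{\ell N}$ times its largest term.

The maximum of $g\cdot\ell^{-1}\sum_av(\sigma^a)$ over type $x$ has mean at most $N\sqrt{\kappa\ln2}$. Its squared Lipschitz constant is at most $\kappa N\sum_{a,b}R_{ab}^2/(2\ell^2)$. Gaussian concentration therefore gives

$$U\le\tilde TG_\ell\le U+\varepsilon\big(T+\sqrt{\tilde T/\mu}\big).$$

By Theorem 1, it suffices to show that for even $\ell$ the first two depths of $U$ equal $d=\min\{A_1/3,A_2/2\}$. The maximum of $U$ is $A_1+A_2$. It is attained at the three types $z_\nu$ in which all replicas equal $\xi^\nu$.

*Lower bound.* A chain from $z_1$ to another $z_\nu$ contains a type in which exactly half of the replicas have $|m_1^a|>2/3$. Take $a$ in this half and $b$ in the other. We claim that

$$R_{ab}^2\le\tfrac32\big(2-|m^a|^2-|m^b|^2\big).\tag{18}$$

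Put $t=1-|m_1^a|$ and $t'=1-|m_1^b|$, so that $t\le1/3\le t'$. The inequalities $|m_1^a\pm m_1^b|\le1\pm R_{ab}$ give $|R_{ab}|\le1-t'+t$.

Every replica satisfies $|m_\nu|+|m_{\nu'}|\le1$ for $\nu\ne\nu'$. With $\chi(t)=2t-3t^2$, this implies

$$1-|m^a|^2\ge\chi(t),\qquad 1-|m^b|^2\ge\chi(\min\{t',1-t'\}).$$

The function

$$\tfrac32\{\chi(t)+\chi(\min\{t',1-t'\})\}-(1-t'+t)^2$$

is concave on each of the rectangles $[0,\frac13]\times[\frac13,\frac12]$ and $[0,\frac13]\times[\frac12,1]$. Its values at their corners are:

| | $t'=1/3$ | $t'=1/2$ | $t'=1$ |
|---|---|---|---|
| $t=0$ | $1/18$ | $1/8$ | $0$ |
| $t=1/3$ | $0$ | $13/72$ | $7/18$ |

All are nonnegative, which proves (18).

Now $A_1+A_2-U$ is at least the average, over such pairs $(a,b)$, of

$$\frac{A_1}2\big(2-|m^a|^2-|m^b|^2\big)+\frac{A_2}2\big(1-R_{ab}^2\big).$$

By (18), this is at least $d$. So the barriers between the three types $z_\nu$ are at least $d$.

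*Upper bound.* We join an arbitrary type $x$ to $z_1$ with a loss of at most $d$.

Suppose that $R_{ab}^2<1$ for some pair. We may copy replica $a$ onto $b$, or $b$ onto $a$. The average of the two changes in $U$ is $2A_2(1-R_{ab}^2)/\ell^2>0$, so one of these moves increases $U$. Copying produces only finitely many types. We therefore reach, without lowering $U$, a type whose replicas agree up to sign. Reversing replicas makes them identical.

From this type there are two routes.

1. Replace the replicas by $\xi^1$, one at a time. The first term of $U$ does not decrease, and the second loses at most $A_2/2$.

2. Keep the replicas identical and interpolate the type linearly, using (F1). The possible vectors $m$ form the polytope $|m_\nu|+|m_{\nu'}|\le1$. Its vertices are the patterns $\pm e_\nu$ and the mixed states $(\pm\frac12,\pm\frac12,\pm\frac12)$. Move first to a vertex $m'$ that maximizes $m\cdot m'$, which does not lower $|m|^2$. Then follow edges to $e_1$. Each edge joins a pattern to a mixed state, and $|m|^2\ge2/3$ along it. The loss is at most $A_1/3$.

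Thus every barrier of $U$ is at most $d$. ∎

## 7. Summary and discussion

For a fixed number of patterns, we have expressed the exponent of each relaxation time through a static landscape. Without bias and for $n\le1$, the synapses equilibrate quickly at every temperature. For $n>1$, every peak attains its maximum at an RS saddle point, which justifies looking for the long-lived states among the solutions of (13).

The RS solutions with $n$ replicas do not by themselves give the lifetimes. In Theorem 4, the optimal route passes through a state in which two attractors each carry $n/2$ replicas. This resembles the vector breaking of replica symmetry of Dotsenko and Mézard [22].

Theorem 5 shows a change of route at $\varepsilon=4\mu J/3$ as both temperatures vanish. For weaker learning, the network passes through a coexistence of two memories. For stronger learning, it deforms one memory into another by way of a mixed state.

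In the regime of Theorem 4, the mixed states contribute no exponentially slow mode, even where they are locally stable. This does not contradict simulations with finitely many Monte Carlo steps, since (1) uses the exact Gibbs average.

Several problems remain. We have not proved a Parisi formula for $G_\ell$, so at general parameters the landscape is given by the limit (2). We have not determined subexponential factors, and $\Delta_1=0$ does not by itself imply a bounded relaxation time. The loading rate $p/N$ tends to zero throughout. Finally, for unlearning ($\varepsilon<0$) the function $-n\ln Z$ is convex, and (I1) gives $\lambda_1\ge1$ for any bias.

## Appendix A. Limit of the landscape

We prove Lemma 1 by the interpolation of Guerra and Toninelli [23]. The bias is a continuous function of the type, so we may drop it. Add to $g\cdot v$ an independent Gaussian constant of variance $\kappa/2$. This multiplies $W$ by a fixed factor and gives $\sum_aX(\sigma^a)$ the covariance

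$$\frac{\kappa N}2\sum_{a,b}R(\sigma^a,\sigma'^{\,b})^2.$$

Write $F(c)$ for the resulting $\ln W$, as a function of the vector of counts $c=Nx$.

Consider a centred Gaussian field $X_t$ on a finite set, with covariance $K_t$ affine in $t$. Integration by parts gives

$$\frac d{dt}\ln\mathbb E\Big(\sum e^{X_t}\Big)^\theta=\frac\theta2\,\mathbb E'\big\langle\dot K(1,1)-(1-\theta)\dot K(1,2)\big\rangle.\tag{19}$$

Here $\mathbb E'$ is weighted by $(\sum e^{X_t})^\theta$, and $1,2$ are independent Gibbs samples.

Let $c_1$ and $c_2$ be proportional. Restrict the system $c_1+c_2$ to configurations with counts $c_1$ and $c_2$ on two fixed sets of sites. Interpolate from two independent systems to the joint system. By convexity of the square, $\dot K\le0$, and $\dot K=0$ on the diagonal. So (19) gives

$$F(c_1+c_2)\ge F(c_1)+F(c_2).$$

Hence $F(rc)/r$ converges as $r\to\infty$. The limit is finite by Jensen's inequality.

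Next suppose that $c\le c'$ componentwise, with $|c'|=N$ and $|c'-c|\le\delta N$. Fix sites and spin values that realize $c'-c$. Their completions correspond to the configurations with counts $c$, and the two covariances differ by $O(\delta N)$. By (19), $F(c')\ge F(c)-O(\delta N)$.

All configurations with counts $c'$ are covered by $e^{O(N\delta\ln(e/\delta))}$ such choices. Subadditivity of the power $\theta$ gives

$$F(c')\le F(c)+O(N\delta\ln(e/\delta)).$$

Now approximate $x$ by a rational type. Compare $Nx_N$ with a multiple of that type through their componentwise minimum. This proves convergence in (2) along every sequence $x_N\to x$, which implies continuity and uniform convergence.

It remains to compare chains. Approximate each member of a chain in $\Omega$ by a member of $\Omega_N$, or conversely. After deletion of the relevant replica, consecutive approximations differ by $o(1)$, uniformly.

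Couple two consecutive approximations. Replace the other replicas one at a time, and replace the relevant replica last. The intermediate types stay within $o(1)$ of the first approximation. Hence the saddle heights converge, and by compactness so do the depths. ∎

## Appendix B. Two groups of replicas

We prove Lemma 4 by Latała's method [24, section 1.4].

The map $q\mapsto[\,\overline{\tanh\Xi_c\tanh\Xi_d}\,]$ preserves the positive semidefinite matrices with entries in $[-1,1]$. By Gaussian differentiation it is $C(n)\kappa$-Lipschitz. For small $\kappa$ it has a unique fixed point, which is continuous in the parameters. At finite $N$ we use the fixed point for the empirical distribution of $\xi_i$. It converges uniformly to the limiting one.

In system $c$, replace $g\cdot v(\sigma)$ by

$$\sqrt t\,g\cdot v(\sigma)+\sqrt{(1-t)\kappa}\sum_i\zeta_{c,i}\sigma_i,$$

where the pairs $(\zeta_{1,i},\zeta_{2,i})$ are independent with covariance $q$. Let $Z_{c,t}$ be the partition functions. Let $\mathbb E_t$ average over the disorder with weight $Z_{1,t}^{s_1}Z_{2,t}^{s_2}$, and over independent Gibbs samples from the two systems.

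For replicas $a,b$ from systems $c,d$, put $Y_{ab}=N(R_{ab}-q_{cd})^2$. The $t$-derivative of their covariance is $\frac\kappa2(Y_{ab}-Nq_{cd}^2-1)$. In normalized averages, the constant terms and the diagonal terms cancel. For a function $\Theta\ge0$ of $k$ replicas, integration by parts therefore gives

$$\Big|\frac d{dt}\mathbb E_t\Theta\Big|\le C(k,n)\,\kappa\sum_{a\ne b}\big\{\mathbb E_t(\Theta Y_{ab})+\mathbb E_t\Theta\;\mathbb E_tY_{ab}\big\}.\tag{20}$$

The sum runs over these $k$ replicas and two new ones from each system.

Let $V(t,\lambda)$ be the sum of $\mathbb E_te^{\lambda Y_{12}}$ over the three assignments of a pair to the systems. Use (20) and the inequality $Y'e^{\lambda Y}\le Ye^{\lambda Y}+Y'e^{\lambda Y'}$. For $\lambda\ge0$ we get $\partial_tV\le C\kappa\,\partial_\lambda V$, with $C=C(n)$.

At $t=0$ the sites are independent and $\mathbb E_0R_{12}=q_{cd}$. Hoeffding's lemma gives $V(0,1/4)\le3\sqrt2$. If $C\kappa\le1/8$, the function $V(t,1/4-C\kappa t)$ is nonincreasing on $[0,1]$. Hence

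$$\mathbb E_te^{Y_{12}/8}\le5\qquad(0\le t\le1).\tag{21}$$

The same integration by parts, together with (21), gives

$$\frac d{dt}\frac1N\ln\mathbb E\big(Z_{1,t}^{s_1}Z_{2,t}^{s_2}\big)=\frac\kappa4\Big\{\sum_cs_c(1-q_{cc})^2-\sum_{c,d}s_cs_dq_{cd}^2\Big\}+O(1/N).$$

Integrating from the explicit value at $t=0$ yields $\Lambda$.

Now take $j$ replicas from the first system and $\ell-j$ from the second. Let $r(t)$ be the probability that their type lies outside a fixed neighbourhood of $x^{(j)}$. By the law of large numbers, $r(0)\to0$. By (20), (21) and Jensen's inequality,

$$r'(t)\le C(\ell,n)\,r(t)\ln\frac5{r(t)}.$$

Therefore $r(1)\to0$. So there are types $x_N\to x^{(j)}$ whose probability at $t=1$ is at least $N^{-O(1)}$.

Let $\tilde\pi_g$ be the probability of $x_N$ given $g$ in this sampling. Since each term of $Z^{[m]}$ is at most $e^{X(\sigma)}$,

$$Z_{x_N}^\theta\ge\tilde\pi_g\,\big(Z^{[m^{(1)}]}\big)^{nj/\ell}\big(Z^{[m^{(2)}]}\big)^{n-nj/\ell}.$$

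For every $g$ we have $|\ln Z^{[m^{(1)}]}-\ln Z^{[m^{(2)}]}|\le CN$, with $C$ depending only on $p$ and $\beta J$. Replacing the two exponents by $s_1$ and $s_2$ therefore costs at most a factor $e^{CN|s_1-nj/\ell|}$. Integration over $g$ proves the last assertion of the lemma. ∎
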